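\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{Projected solutions with a Hausdorff--Lipschitz non-self constraint map:
a criterion for stable solvability and bounds on oracle complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study projected solutions, on a closed convex subset $C$ of a Hilbert space, of
quasi-variational inequalities with a strongly monotone Lipschitz operator $T$ and a
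constraint map that is Lipschitz only in the Hausdorff metric. Let $\bar z$ solve the
variational inequality on a bounded closed convex set $K$, with $T\bar z\ne0$. We prove
that all constraint maps that are uniformly close to $K$ and have a small Lipschitz
constant admit projected solutions if and only if the sets of $\eta$-approximate
projections onto $C$ have measure of noncompactness $O(\eta^{2/3})$, uniformly near
$\bar z$. For $\bar z\in C$ this means that $C$ is locally compact. For $\bar z\notin C$
it is weaker: the unit ball of $\ell_p$ in $\ell_2$, $1\le p\le2$, satisfies it exactly
when $p\le3/2$. In the same setting, the condition characterizes relative compactness of
all Douglas--Rachford orbits. Local packing numbers of the same sets give upper and lower
bounds on the number of evaluations of the constraint map needed to find an approximate
solution.
\end{abstract}

\section{Introduction}
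Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$. We consider the
problem
\begin{equation}\label{QVI}
\text{find}\quad x=P_C(z)\quad\text{with}\quad z\in\Phi(x)\quad\text{and}\quad
\ip{Tz}{y-z}\ge0\quad\forall y\in\Phi(x).
\end{equation}
Here $T:\HH\to\HH$ is $\mu$-strongly monotone and $L$-Lipschitz, and the values of
$\Phi:C\rightrightarrows\HH$ are nonempty closed convex sets that need not meet $C$.
Following Aussel, Sultana and Vetrivel \cite{ASV}, $x$ is called a \emph{projected
solution}. If $S(x)$ denotes the solution of the variational inequality for $T$ on
$\Phi(x)$, the problem becomes $x=P_CS(x)$. When $\Phi(C)\subseteq C$ it is the classical
quasi-variational inequality.

The existence theorems of \cite{ASV,CZ} rest on compactness. In \cite{BMR} this is relaxed
to weak compactness, at the price of weak continuity properties of $\Phi$ and asymptotic
regularity of an iteration; further iterative methods appear in \cite{AJSV}. The usual
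metric substitute for such hypotheses is
\begin{equation}\label{proj}
\|P_{\Phi(x)}(z)-P_{\Phi(x')}(z)\|\le l\|x-x'\|\qquad\forall x,x'\in C,\ z\in\HH .
\end{equation}
It gives unique solvability of the classical problem for small $l$ \cite{NO}, and in fact
for $l<\mu/L$ \cite{NS}. This bound is sharp, and \eqref{proj} can fail for obstacle
constraints \cite{W}. Recent work in $\R^n$ assumes calmness of solution maps instead
\cite{JSS}. Building on \cite{AL}, Ramazannejad \cite{R} proved that Douglas--Rachford
splitting converges linearly to a projected solution if \eqref{proj} holds with small $l$
and $L/\mu<5/3$. That paper also compares \eqref{proj} with its consequence
\begin{equation}\label{H}
d_H(\Phi(x),\Phi(x'))\le l\|x-x'\|\qquad\forall x,x'\in C,
\end{equation}
which is far easier to verify. Under \eqref{H}, however, projections are in general only
H\"older continuous of order $1/2$ in $x$ \cite{AW}, and the contraction argument breaks
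down for every $l>0$.

We determine when \eqref{H} is enough. In a non-self problem, the projection onto $C$ can
make up for the square root. This is decided by the sets of approximate projections
\[
C(z,\eta)=\{x\in C:\|z-x\|^2\le d(z,C)^2+\eta\}
\]
through the following index, in which $\chi$ is the Hausdorff measure of noncompactness and
$z=\bar z$ is allowed:
\begin{equation}\label{Theta}
\Theta(\bar z)=\limsup_{z\to\bar z,\ \eta\downarrow0}
\frac{\chi(C(z,\eta))^3}{\eta^2}\in[0,\infty].
\end{equation}
\begin{enumerate}
\item[(i)] \emph{Existence} (Theorem \ref{main}). Let $\bar z$ solve the variational
inequality on a bounded closed convex set $K$, with $T\bar z\ne0$, and consider the maps
that satisfy \eqref{H} and stay sufficiently close to $K$. All of them admit projected
solutions if $l\|T\bar z\|\Theta(\bar z)<\mu/8$. Some admit none if
$l\|T\bar z\|\Theta(\bar z)>c_0L$, where $c_0$ is universal.
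\item[(ii)] \emph{Douglas--Rachford splitting} (Theorem \ref{DR}). In that setting, all
orbits of the algorithm of \cite{R} are relatively compact for small $l$ if and only if
$\Theta(\bar z)<\infty$. A stronger, pointwise condition gives local linear convergence
without \eqref{proj}.
\item[(iii)] \emph{Complexity} (Theorem \ref{complexity}). Suppose that $S$ takes values in
a known bounded closed convex set. If certain local packing numbers of the sets
$C(z,\eta)$ are finite, a subdivision algorithm finds an approximate solution with a
number of evaluations of $\Phi$ controlled by their product over dyadic scales. For
$l\le1$, every method, even a randomized one, needs at least a fixed power of such a number,
up to constants.
\end{enumerate}
The unit ball of $\ell_p$ in $\ell_2$ is not compact, but outside it $\Theta$ is finite
exactly when $p\le3/2$. In $\R^n$ the same exponent separates complexity independent of $n$
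from complexity that grows with $n$ (Example \ref{finite}). For the Sobolev ball that is
critically embedded in $L^2$, in dimension $d\ge3$, the dividing line is $d\le6$.

Several ingredients have known sources. Measuring the noncompactness of approximate
minimizers goes back to Furi and Vignoli \cite{FV}. Curvature makes projections contract
\cite{BG} and gives solutions of nonmonotone variational inequalities on small balls
\cite{Ric}. Proposition \ref{path} adapts the polygonal paths of Lin and Sternfeld
\cite{LS} and the hidden paths of Hirsch, Papadimitriou and Vavasis \cite{HPV}.
PPAD-hardness of quasi-variational inequalities with a monotone operator is proved in
\cite{BCCF}; our lower bound is unconditional, in an oracle model, and applies to a
prescribed set $C$ and operator $T$.

Section 2 collects the tools. Section 3 proves the existence criterion, then treats the two
algorithms and the examples. The computations for the examples are in the Appendix.

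\section{Preliminaries}
We write $\B(z,r)$ for the closed ball and $d_H$ for the Hausdorff distance. A set is
\emph{$t$-separated} if its mutual distances are at least $t$.
\begin{itemize}
\item For a nonempty closed convex set $K$, let $\Sol(K)$ be the unique $z\in K$ with
$\ip{Tz}{y-z}\ge0$ for all $y\in K$. If $z=\Sol(K)$ and $z'=\Sol(K')$, then
$\ip{Tz}{z-z'}\le\|Tz\|d_H(K,K')$. Adding the symmetric inequality gives the classical
estimate
\begin{equation}\label{holder}
\mu\|z-z'\|^2\le(\|Tz\|+\|Tz'\|)\,d_H(K,K').
\end{equation}
\item A point $z$ solves the inequality on $K$ \emph{to accuracy $\varepsilon$} if
$d(z,K)\le\varepsilon$ and $\ip{Tz}{y-z}\ge-\varepsilon\|Tz\|$ for all $y\in K$. It then
solves the inequality on $K'$ to accuracy $\varepsilon+d_H(K,K')$. We call $z$ an
\emph{$\varepsilon$-solution} of \eqref{QVI} if it has accuracy $\varepsilon$ on
$\Phi(P_Cz)$.
\item For $\xi>0$, the reflected resolvent $R_{\xi T}=2(I+\xi T)^{-1}-I$ is Lipschitz with
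constant $q=\big(1-4\xi\mu/(1+2\xi\mu+\xi^2L^2)\big)^{1/2}<1$ \cite{G}. We put
$\kappa=(1+q)/(1-q)$. Note that $R_{\xi T}(z+\xi Tz)=z-\xi Tz$.
\item For a bounded set $B$, $\chi(B)$ is the infimum of the radii $r$ such that finitely
many balls of radius $r$ cover $B$. Darbo's theorem \cite{BaG} states that a continuous
self-map $F$ of a nonempty bounded closed convex set has a fixed point if
$\chi(F(B))\le k\chi(B)$ for some $k<1$ and all subsets $B$.
\item $N(z,\eta,t)$ is the supremum of the cardinalities of the $t/2$-separated subsets of
$C(z,\eta)$ of diameter at most $2t$.
\item The set $C(z,\eta)$ is closed and convex. It lies in $\B(P_Cz,\sqrt\eta)$, because
\begin{equation}\label{lens}
\|z-x\|^2-d(z,C)^2=2\ip{z-P_Cz}{P_Cz-x}+\|x-P_Cz\|^2 .
\end{equation}
For $y\in C$, expanding $\|w-P_Cw\|^2\le\|w-y\|^2$ about $z$ gives
$\|z-P_Cw\|^2\le\|z-y\|^2+2\ip{w-z}{P_Cw-y}$. Hence, for all $w,z\in\HH$,
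\begin{gather}
P_Cw\in C\big(z,\,2\ip{w-z}{P_Cw-P_Cz}\big),\label{in}\\
2\ip{w-z}{y-P_Cw}\le\eta\qquad\forall y\in C(z,\eta).\label{out}
\end{gather}
\end{itemize}

We say that a sequence has \emph{radius} $s$ if $x_n\wto x$ and $\|x_n-x\|\to s$. In that
case $\|x_n-a\|^2\to s^2+\|x-a\|^2$ for every $a$. In particular $s\le\lim\|x_n-a\|$, and if
$s>0$, some subsequence has all its mutual distances in $[s,2s]$. We include the proof of
the following standard fact.

\begin{proposition}\label{chi}
For a nonempty bounded set $B$, $\chi(B)$ is the supremum of the radii of sequences in $B$.
\end{proposition}
\begin{proof}
If finitely many balls of radius $r$ cover $B$, every sequence in $B$ has a subsequence in
one of them, so its radius is at most $r$. If $0<r<\chi(B)$, then $B$ is not within distance
$r$ of any finite-dimensional subspace. Choose $x_n\in B$ at distance more than $r$ from the
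span of $x_1,\dots,x_{n-1}$. Some subsequence has a radius. Its weak limit lies in the
closed span of the $x_n$, so this radius is at least $r$.
\end{proof}

\section{Main results}
The standing assumptions are the following.
\begin{enumerate}
\item[(A1)] $C$ is nonempty, closed and convex.
\item[(A2)] Each value of $\Phi$ is nonempty, closed and convex.
\item[(A3)] $T$ is $\mu$-strongly monotone and $L$-Lipschitz on $\HH$, with $0<\mu\le L$.
\item[(A4)] $\Phi$ satisfies the Hausdorff--Lipschitz condition \eqref{H} with $l>0$.
\end{enumerate}
Condition \eqref{proj} is never assumed. We begin with a sufficient condition for existence.

\begin{proposition}\label{exist}
Let $Z$ be a bounded closed convex set containing $S(C)$, and let $\|T\|\le M$ on $Z$.
Problem \eqref{QVI} has a projected solution under either of the following conditions.
\begin{enumerate}
\item[(a)] $\chi(C(z,\eta))^3\le\theta\eta^2$ for $z\in Z$ and $0<\eta\le3(\diam Z)^2$, and
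$8\theta Ml<\mu$.
\item[(b)] $N(z,\lambda t^{3/2},t)<\infty$ for $z\in Z$ and $t>0$, where
$\lambda=16\sqrt{2Ml/\mu}$.
\end{enumerate}
The first hypothesis in (a) alone implies
\begin{equation}\label{square}
\chi(P_C(B))\le4\theta\chi(B)^2\qquad\forall B\subseteq Z .
\end{equation}
\end{proposition}
\begin{proof}
Let $B\subseteq Z$ and $r=\chi(B)$. Take $z_n\in B$ such that $x_n=P_Cz_n$ has radius $s>0$
and weak limit $x$. After extraction, $z_n\wto z\in Z$ and $\lim\|z_n-z\|\le r$. Then
$s\le r$ and
\[
\limsup\ip{z_n-z}{x_n-P_Cz}=\limsup\ip{z_n-z}{x_n-x}\le rs .
\]
By \eqref{in}, a tail of $(x_n)$ lies in $C(z,\eta)$ for each $\eta>2rs$. Thus
$\chi(C(z,\eta))\ge s$ and $N(z,\eta,s)=\infty$ for all such $\eta$. In case (a) this gives
$s^3\le4\theta r^2s^2$, which proves \eqref{square}. In case (b) it gives
$\lambda s^{3/2}\le2rs$. So \eqref{square} holds with $\theta=\lambda^{-2}$, and again
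$8\theta Ml<\mu$.

By \eqref{holder},
\begin{equation}\label{Sholder}
\|S(x)-S(x')\|^2\le(2Ml/\mu)\|x-x'\| .
\end{equation}
Apply this to a sequence in $C$ and its weak limit. Proposition \ref{chi} yields
$\chi(S(B'))^2\le(2Ml/\mu)\chi(B')$ for bounded $B'\subseteq C$. Hence
$\chi(P_CS(B'))\le(8\theta Ml/\mu)\chi(B')$, and Darbo's theorem applies to $P_CS$ on
$\overline{\conv}\,P_C(Z)$.
\end{proof}

The next four propositions build the examples used both for nonexistence and for the
complexity bound. The first shows that moving a set by order $A^2$ can move its solution by
order $A$.

Fix $z\in\HH$ with $\nu=Tz\ne0$, and numbers $A>0$ and $0<A'\le\|\nu\|/4$. Call
$(w,\zeta)$ \emph{admissible} if $\|w-z\|\le A$, $w-z\perp\nu$ and $\|\zeta-\nu\|\le A'$.
For such a pair put
\[
D(w,\zeta)=\{y\in\B(z,A):\ip{\zeta}{y-w}\ge0\}.
\]

\begin{proposition}\label{caps}
(a) Admissible pairs satisfy
\begin{equation}\label{capest}
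d_H(D(w,\zeta),D(w',\zeta'))\le\frac4{\|\nu\|}\big(2A\|\zeta-\zeta'\|+A'\|w-w'\|\big).
\end{equation}
(b) Let $K$ be nonempty, bounded, closed and convex, with $\bar z=\Sol(K)$ and
$T\bar z\ne0$. Let $\delta>0$ and $K_\delta=K+\delta T\bar z/\|T\bar z\|$. If
$\|z-\bar z\|$, $A$ and $A'$ are small enough, the sets
$\hat D(w,\zeta)=\overline{\conv}(D(w,\zeta)\cup K_\delta)$ satisfy \eqref{capest}, contain
$w$, lie in $\{y:\ip{\zeta}{y-w}\ge0\}$, and are within Hausdorff distance $\delta$ of $K$.
\end{proposition}
\begin{proof}
(a) Put $b=2A\|\zeta-\zeta'\|+A'\|w-w'\|$. Since $w-w'\perp\nu$, every $y\in D(w,\zeta)$
satisfies
\[
\ip{\zeta'}{y-w'}=\ip{\zeta}{y-w}+\ip{\zeta'-\zeta}{y-w}+\ip{\zeta'-\nu}{w-w'}\ge-b .
\]
The point $y^\circ=z+A\nu/\|\nu\|$ satisfies
$\ip{\zeta'}{y^\circ-w'}\ge A\|\nu\|-2AA'\ge A\|\nu\|/2$. Move $y$ towards $y^\circ$ by the
fraction $b/(b+A\|\nu\|/2)$. The resulting point lies in $D(w',\zeta')$, at distance at most
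$4b/\|\nu\|$ from $y$.

(b) Taking the closed convex hull with a fixed set does not increase $d_H$. Since $K$ is
bounded, $\inf_{y\in K_\delta}\ip{\zeta}{y-w}\to\delta\|T\bar z\|>0$ as
$(w,\zeta)\to(\bar z,T\bar z)$. Finally, $d_H(K_\delta,K)\le\delta$, and
$D(w,\zeta)\subseteq\B(\bar z,\delta)$ for small parameters.
\end{proof}

Let $\Pi$ be the orthogonal projection onto $\nu^\perp$.

\begin{proposition}\label{extract}
There is a universal $\alpha>0$ with the following property. Let $X\subset\HH$ be
$t/2$-separated with $\diam X\le2t$, and put $h=t/240$. Then $\Pi X$ contains a set $Y$ with
$|Y|\ge\frac12((|X|/8)^\alpha-1)$, infinite if $X$ is infinite, such that for distinct
$a,b\in Y$,
\begin{equation}\label{sep}
\|y-y'\|\ge10h\qquad\forall y\in[a,b],\ y'\in\conv(Y\setminus\{a,b\}).
\end{equation}
\end{proposition}
\begin{proof}
Rescale so that $t=4$. At least $|X|/8$ points of $X$ lie in a slab of width $1$ orthogonal
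to $\nu$. Their projections form a $1$-separated set $X'$ in a ball of radius $8$. Let
$R_j=8(0.99)^{j/2}$, let $j_0$ be the first index with $R_{j_0}<1/2$, and put
$\alpha=1/j_0$.

Suppose first that $X$ is finite. Let $n_j$ be the largest number of points of $X'$ in a
ball of radius $R_j$. Since $n_0=|X'|$ and $n_{j_0}=1$, some $j<j_0$ satisfies
$n_j\ge|X'|^\alpha n_{j+1}$. Put $R=R_j\ge1/2$, take a ball realizing $n_j$, and move the
origin to its centre. Keep only the points with $R_{j+1}<\|a\|\le R$. For any such $a$, the
two caps
\[
\{b\in\B(0,R):\pm\ip ab\ge0.1R\|a\|\}
\]
lie in the balls of radius $R_{j+1}$ centred at $\pm0.1Ra/\|a\|$, and one of them contains
$a$. Repeatedly select a remaining point and delete its two caps. The selected set $Y$ has
at least $(n_j-n_{j+1})/(2n_{j+1})$ points.

If $X$ is infinite, take instead the last $j$ for which some ball of radius $R_j$ contains
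infinitely many points of $X'$. Every deletion is then finite, so $Y$ is infinite.

In both cases $\|a\|^2\ge0.99R^2$ and $|\ip ab|\le0.1R^2$ for distinct $a,b\in Y$. The
functional $\ip{a+b}{\cdot}$ has norm at most $2R$. It is at least $0.89R^2$ on $[a,b]$ and
at most $0.2R^2$ at the other points of $Y$. The distance in \eqref{sep} is therefore at
least $0.345R>1/6=10h$.
\end{proof}

Choose distinct points $a_0,a_1,\dots,a_n$ of $Y$, where $1\le n\le\infty$. Let
$\gamma:\R\to\conv Y$ be the piecewise affine path with $\gamma(j)=a_j$, constant on
$(-\infty,0]$ and, if $n<\infty$, on $[n,\infty)$. Its edges are $E_j=[a_{j-1},a_j]$. Put
$\Gamma=\bigcup_jE_j$ and $d_x=d(x,\Gamma)$. Say that $E_j$ is \emph{near} $x$ if
$\omega_j(x)=(4h-d(x,E_j))^+$ is positive. For $d_x<4h$ let
$\tau(x)=\sum_jj\omega_j(x)/\sum_j\omega_j(x)$.

Let $\phi$ equal $2$ on $[0,h]$ and $-3$ on $[2h,\infty)$. Let $\psi$ equal $1$ on $[0,2h]$
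and $0$ on $[3h,\infty)$. Interpolate both affinely and define
\[
g(x)=a_0+\psi(d_x)\big(\gamma(\tau(x)+\phi(d_x))-a_0\big),
\]
with $g(x)=a_0$ when $d_x\ge3h$.

\begin{proposition}\label{path}
The map $g:\HH\to\conv Y$ is Lipschitz with a universal constant. Moreover,
$\|g(x)-x\|\ge h$ unless $n<\infty$ and $d(x,E_n)\le h$.
\end{proposition}
\begin{proof}
By \eqref{sep}, edges at distance less than $5h$ from one point share a vertex. On the open
set $\{d_x<7h/2\}$ we therefore have, locally,
$\tau=j+\omega_{j+1}/(\omega_j+\omega_{j+1})$ for a fixed $j$, with denominator greater than
$h/2$. (A missing edge has weight zero.) On this set $\tau$, $\phi(d_x)$ and $\psi(d_x)$
have local Lipschitz constants at most a universal multiple of $1/h$. The Lipschitz constant
of $\gamma$ and the diameter of $\Gamma$ are at most $480h$. On $\{d_x>3h\}$ the map $g$ is
constant. Thus $g$ has a universal local Lipschitz constant, and hence a global one.

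If $h\le d_x\le2h$ or $d_x\ge3h$, then $g(x)\in\Gamma$ and $\|g(x)-x\|\ge d_x\ge h$.
Otherwise let $E_j$ be an edge closest to $x$, so that $|\tau(x)-j|\le1$.

If $d_x<h$ and $j<n$, then $g(x)=\gamma(\tau(x)+2)\in\conv\{a_i:i>j\}$, and \eqref{sep}
gives $\|g(x)-x\|\ge9h$. If $2h<d_x<3h$, then $\tau(x)-3\le j-2$. For $j\ge2$ this gives
$g(x)\in\conv\{a_i:i\le j-2\}$ and $\|g(x)-x\|\ge7h$. For $j=1$ it gives
$g(x)=a_0\in\Gamma$, so $\|g(x)-x\|\ge2h$.
\end{proof}

Now suppose that $X\subseteq C(z,\eta)$. Put $A=2\eta/h$ and $A'=LA$, and assume that
$LA\le\|\nu\|/4$. For $x\in C$ define
\begin{equation}\label{hard}
v(x)=P_{\B(0,1)}\Big(\frac{g(\Pi x)-\Pi x}h\Big),\qquad f(x)=z+Av(x),\qquad
\Phi(x)=D(f(x),Tf(x)).
\end{equation}
Call $x$ \emph{terminal} if $n<\infty$ and $d(\Pi x,E_n)\le h$.

\begin{proposition}\label{instance}
For the map \eqref{hard} the following statements hold.
\begin{enumerate}
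\item[(a)] $S=f$, and \eqref{H} holds with constant $\ell=c_1LA^2/(\|\nu\|h)$, where
$c_1\ge12$ is universal.
\item[(b)] If $x\in C$ is not terminal, then $\|x-P_Cf(x)\|\ge h/2$.
\item[(c)] If $\ell\le1$ and $z'$ is an $\varepsilon$-solution with
$\varepsilon\le\mu A^2/(12\|\nu\|)$, then $P_Cz'$ is terminal.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The pair $(f(x),Tf(x))$ is admissible, and $S=f$ by the definition of $D$. By
\eqref{capest}, $d_H(\Phi(x),\Phi(x'))\le12LA^2\|v(x)-v(x')\|/\|\nu\|$. Now use Proposition
\ref{path}.

(b) As $C(z,\eta)$ is convex, it contains a point $y$ with $\Pi y=g(\Pi x)$. Proposition
\ref{path} gives
\begin{equation}\label{gain}
\ip{v(x)}{y-x}=\|\Pi(y-x)\|\ge h .
\end{equation}
By \eqref{out}, $\ip{v(x)}{y-P_Cf(x)}\le\eta/(2A)=h/4$. Subtracting proves (b).

(c) Put $x=P_Cz'$, $w=f(x)$ and $e=z'-w$. Since $w=\Sol(\Phi(x))$,
\begin{equation}\label{two}
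\ip{Tz'}e\le\varepsilon\|Tz'\|,\qquad\ip{Tw}e\ge-\varepsilon\|Tw\| .
\end{equation}
Hence $\mu\|e\|^2\le\varepsilon(\frac52\|\nu\|+L\|e\|)$. If $\|e\|>A/2$, this gives
$\mu\le\frac{21}2\varepsilon\|\nu\|/A^2<\mu$, which is absurd. So $\|e\|\le A/2$, and both
$Tz'$ and $Tw$ are within $\frac32LA$ of $\nu$. From \eqref{two} and $\ell\le1$ we get
\[
|\ip\nu e|\le\tfrac32\varepsilon\|\nu\|+\tfrac34LA^2\le LA^2\le\|\nu\|h/12 .
\]
Suppose that $x$ is not terminal, and take $y$ as in \eqref{gain}. The set $C(z,\eta)$
contains two points at distance at least $t/2$, so $h\le\sqrt\eta$ and thus
$\sqrt\eta\le A/2$. Therefore $\|y-x\|\le\sqrt\eta+\|z-z'\|\le2A$. Now \eqref{out} yields
\[
\frac{Ah}2=\eta\ge2\ip{Av(x)+e}{y-x}
\ge2(A-\|e\|)\|\Pi(y-x)\|-\frac{Ah}3\ge\frac{2Ah}3,
\]
a contradiction.
\end{proof}

We call $\Phi$ an \emph{$(l,\delta)$-perturbation} of $K$ if it satisfies (A2), (A4) and
$d_H(\Phi(x),K)\le\delta$ for all $x\in C$.

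\begin{theorem}\label{main}
Assume (A1) and (A3). Let $K$ be nonempty, bounded, closed and convex, with
$\bar z=\Sol(K)$ and $T\bar z\ne0$. There is a universal constant $c_0$ such that the
following hold for $l>0$.
\begin{enumerate}
\item[(a)] If $8l\|T\bar z\|\Theta(\bar z)<\mu$, there is $\delta>0$ such that every
$(l,\delta)$-perturbation of $K$ admits a projected solution.
\item[(b)] If $l\|T\bar z\|\Theta(\bar z)>c_0L$, then for every $\delta>0$ some
$(l,\delta)$-perturbation of $K$ satisfies $\inf_{x\in C}\|x-P_CS(x)\|>0$.
\end{enumerate}
In particular, there exist $l,\delta>0$ for which all $(l,\delta)$-perturbations admit
projected solutions if and only if $\Theta(\bar z)<\infty$.
\end{theorem}
\begin{proof}
(a) Choose $\theta>\Theta(\bar z)$ and $M>\|T\bar z\|$ with $8\theta Ml<\mu$. On a small
ball $Z$ about $\bar z$ we have $\|T\|\le M$ and condition (a) of Proposition \ref{exist}.
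By \eqref{holder},
\[
\mu\|S(x)-\bar z\|^2\le\big(2\|T\bar z\|+L\|S(x)-\bar z\|\big)\delta ,
\]
so $S(C)\subseteq Z$ for small $\delta$.

(b) Choose $0<\theta<\Theta(\bar z)$ with $l\|T\bar z\|\theta>c_0L$. By Proposition
\ref{chi}, there are pairs $(z,\eta)$ arbitrarily close to $(\bar z,0)$ for which
$C(z,\eta)$ contains a sequence of radius $t$ with $t^3>\theta\eta^2$. A subsequence
provides an infinite set $X$ as in Proposition \ref{extract}. Since
$A=480\eta/t\le480(\eta/\theta)^{1/3}$, we can arrange that
$\|\nu\|\ge\|T\bar z\|/2$, that $LA\le\|\nu\|/4$, and that Proposition \ref{caps}(b) applies.

Use \eqref{hard} with $n=\infty$ and with $\hat D$ in place of $D$. Parts (a) and (b) of
Proposition \ref{instance} are unaffected, and no point is terminal. With $c_0=480^3c_1$,
the Lipschitz constant is at most $c_0L\eta^2/(\|T\bar z\|t^3)<l$.
\end{proof}

\subsection{Algorithmic details}
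Algorithm 1 is the splitting method of \cite{R}, with an arbitrary step $\xi>0$. Algorithm 2
uses it as an inner solver. It requires a bounded closed convex set $Z\supseteq S(C)$ with
$\diam Z>0$, and $M=\sup_Z\|T\|$.

\begin{algorithm}[H]
\caption{Douglas--Rachford splitting}
\begin{algorithmic}
\STATE \textbf{Initialize:} $x_0\in C$, $y_0\in\HH$.
\FOR{$k=0,1,2,\dots$}
\STATE $z_{k+1}=P_{\Phi(x_k)}(y_k)$,\quad $y_{k+1}=R_{\xi T}(2z_{k+1}-y_k)$,\quad
$x_{k+1}=P_C(z_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Subdivision with Douglas--Rachford inner steps}
\begin{algorithmic}
\STATE \textbf{Initialize:} Put $t_j=2^{-j}\diam Z$ and $r_j=\sqrt{2Mlt_j/\mu}$. Let
$J\ge0$ be the least integer with $2lt_J\le\varepsilon$. Choose $z^\circ\in Z$ and put
$V_0=\{P_Cz^\circ\}$.
\FOR{$j=0,\dots,J-1$ and each $a\in V_j$}
\STATE \textbf{Step 1.} Run Algorithm 1 with the fixed set $\Phi(a)$ to obtain $w$ with
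$\|w-S(a)\|\le r_j$.
\STATE \textbf{Step 2.} Put into $V_{j+1}$ a maximal $t_{j+1}$-separated subset of
$G_a=\B(a,t_j)\cap P_C(Z\cap\B(w,2r_j))$.
\ENDFOR
\STATE \textbf{Return} a point $z$ such that, for some $a\in V_J$, $\|P_Cz-a\|\le t_J$ and
$z$ solves the inequality on $\Phi(a)$ to accuracy $lt_J$.
\end{algorithmic}
\end{algorithm}

With a fixed set, the update of $y_k$ is a $q$-contraction. Starting from
$y_0=z^\circ-\xi Tz^\circ$ gives $\|z_{k+1}-S(a)\|\le q^k(1+\xi L)t_0$, so the length of
Step 1 is known in advance.

\begin{theorem}\label{DR}
In the setting of Theorem \ref{main}, Algorithm 1 has the following properties.
\begin{enumerate}
\item[(a)] If $8\kappa^2\xi l\|T\bar z\|\Theta(\bar z)<1$, there is $\delta>0$ such that
$(x_k,y_k,z_k)$ is relatively compact for every $(l,\delta)$-perturbation of $K$ and every
starting point.
\item[(b)] If $\xi l\|T\bar z\|\Theta(\bar z)>96\kappa$, then for every $\delta>0$ there are
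an $(l,\delta)$-perturbation and a starting point for which $(x_k)$ has no convergent
subsequence.
\end{enumerate}
The next statement does not involve $K$.
\begin{enumerate}
\item[(c)] Assume (A1)--(A4). Let $x^*$ be a projected solution, $z^*=S(x^*)$ and
$y^*=z^*-\xi Tz^*$. Suppose that $\|x-x^*\|^3\le\theta\eta^2$ for all small $\eta>0$ and all
$x\in C(z^*,\eta)$, and that $8\kappa^2\xi l\|Tz^*\|\theta<1$. Then the iterates converge
R-linearly to $(x^*,y^*,z^*)$ from every starting point sufficiently near $(x^*,y^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first compare two steps, as in \cite{R}. For closed convex sets $K_1,K_2$ put
$z=P_{K_1}y$, $z'=P_{K_2}y'$, $y^+=R_{\xi T}(2z-y)$ and $y'^+=R_{\xi T}(2z'-y')$.
Projections and reflections are nonexpansive. Together with \eqref{holder} for the operator
$I-y'$, this gives
\begin{equation}\label{step}
\|z-z'\|\le\|y-y'\|+e,\qquad\|y^+-y'^+\|\le q(\|y-y'\|+2e)
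\end{equation}
whenever $e\ge0$ and $e^2\ge(d(y',K_1)+d(y',K_2))\,d_H(K_1,K_2)$.

Also, if $0\le\beta<1/\kappa$, then $(1+q)\beta<1-q$. So there is $\varrho<1$ such that, for
nonnegative numbers,
\begin{equation}\label{lyap}
b^+\le q(b+2e),\quad e^+\le\beta(b+e)\quad\Longrightarrow\quad
b^++(1+q)e^+\le\varrho\,(b+(1+q)e).
\end{equation}

(a) Choose $\theta>\Theta(\bar z)$ and $M>\|T\bar z\|$ with
$\beta=\sqrt{8\xi\theta Ml}<1/\kappa$. Take a ball $Z$ about $\bar z$ on which
\eqref{square} holds. Apply \eqref{step} with $K_2=K$, with
$y'=\bar y:=\bar z-\xi T\bar z$, and with $e=e_\delta:=((2\xi\|T\bar z\|+\delta)\delta)^{1/2}$.
We obtain
\[
\limsup\|y_k-\bar y\|\le(\kappa-1)e_\delta,\qquad\limsup\|z_k-\bar z\|\le\kappa e_\delta .
\]
For small $\delta$, every orbit therefore has $z_k\in Z$ eventually. Moreover, every weak
cluster point $y'$ of $(y_k)$ satisfies $d(y',\Phi(x))\le\xi M$ for all $x\in C$.

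Put $a=\chi(\{x_k\})$, $b=\chi(\{y_k\})$ and $e=\sqrt{2\xi Mla}$. Every subsequence has a
further subsequence along which $x_k\wto x'\in C$ and $y_k\wto y'$, with radii at most $a$
and $b$. Apply \eqref{step} along it, with $K_2=\Phi(x')$. Proposition \ref{chi} gives
$\chi(\{z_k\})\le b+e$ and $b\le q(b+2e)$. By \eqref{square}, $a\le4\theta(b+e)^2$, that is,
$e\le\beta(b+e)$. Now \eqref{lyap} forces $b=e=0$, so all three measures vanish.

(b) Choose $0<\theta<\Theta(\bar z)$ with $\xi l\|T\bar z\|\theta>96\kappa$. Take
$(z,\eta)$ close to $(\bar z,0)$ and a sequence $u_k\wto u$ in $C(z,\eta)$ of radius $s$,
with $s^3>\theta\eta^2$. Put $A=\eta/s$ and $A'=\kappa A/\xi$. Both can be made small enough
for Proposition \ref{caps}(b).

For large $k$ the unit vectors $v_k=\Pi(u_k-u)/\|\Pi(u_k-u)\|$ are defined. They satisfy
$v_k\wto0$ and $\ip{v_k}{u_k-u}\to s$. Let $w_k=z+Av_k$ and $p_k=P_Cw_k$. By \eqref{out},
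$\ip{v_k}{u_k-p_k}\le s/2$. Thus $\liminf_k\ip{v_k}{p_k-p_j}\ge s/2$ for each $j$. After
extraction we may assume that $(p_k)_{k\ge0}$ is $s/4$-separated.

Define $y_0=z-\xi\nu$, $y_{k+1}=R_{\xi T}(2w_{k+1}-y_k)$ and $\zeta_k=(w_{k+1}-y_k)/\xi$.
Since $\|y_{k+1}-y_0\|\le q(2A+\|y_k-y_0\|)$, we have $\|y_k-y_0\|\le(\kappa-1)A$. Hence
$(w_{k+1},\zeta_k)$ is admissible. Put $\varphi_k(x)=(1-8\|x-p_k\|/s)^+$, of which at most
one is nonzero at each $x$, and let
\[
\Phi(x)=\hat D\Big(z+\sum_k\varphi_k(x)(w_{k+1}-z),\ \nu+\sum_k\varphi_k(x)(\zeta_k-\nu)\Big).
\]
The two arguments have Lipschitz constants at most $8A/s$ and $8A'/s$. By \eqref{capest},
$\Phi$ has constant at most $96AA'/(\|\nu\|s)<96\kappa/(\xi\|\nu\|\theta)$, which is less
than $l$ for $z$ near $\bar z$. Finally, $P_{\Phi(p_k)}(y_k)=w_{k+1}$. The orbit starting at
$(p_0,y_0)$ therefore has $x_k=p_k$ for all $k$.

(c) Choose $M>\|Tz^*\|$ with $\beta=\sqrt{8\xi\theta Ml}<1/\kappa$. Put
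$b_k=\|y_k-y^*\|$ and $e_k=(2\xi Ml\|x_k-x^*\|)^{1/2}$. While these numbers are small,
\eqref{step} gives $\|z_{k+1}-z^*\|\le b_k+e_k$ and $b_{k+1}\le q(b_k+2e_k)$. The hypothesis
and \eqref{in} give $\|x_{k+1}-x^*\|\le4\theta\|z_{k+1}-z^*\|^2$, so
$e_{k+1}\le\beta(b_k+e_k)$. By \eqref{lyap}, the numbers remain small and tend to zero
geometrically.
\end{proof}

We turn to complexity. Let $\mathcal F(Z,l)$ be the class of maps $\Phi$ that satisfy (A2),
(A4) and $S(C)\subseteq Z$. A \emph{method} knows $C$, $T$, $Z$ and $l$. An \emph{evaluation}
at $x\in C$ reveals the whole set $\Phi(x)$, and only evaluations are counted. The lower
bound thus also covers methods that see $\Phi(x)$ through projections. The upper bound does
not count the work of choosing the separated sets and the returned point.

\begin{theorem}\label{complexity}
Assume (A1) and (A3). Let $Z$ be bounded, closed and convex with $\diam Z>0$, and let
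$M=\sup_Z\|T\|$ and $l,\varepsilon>0$.
\begin{enumerate}
\item[(a)] Put $\lambda=16\sqrt{2Ml/\mu}$ and
$\mathcal N(t)=\sup_{z\in Z}N(z,\lambda t^{3/2},t)$. Suppose that $\mathcal N(t)<\infty$ for
all $t>0$. For every $\Phi\in\mathcal F(Z,l)$, Algorithm 2 returns an $\varepsilon$-solution
after at most $(J+1)\prod_{j<J}\mathcal N(t_j)$ evaluations.
\item[(b)] There is a universal $c>0$ with the following property. Let $l\le1$, $z\in Z$,
$0<t\le\|Tz\|/L$ and $\lambda_z=\sqrt{l\|Tz\|/L}$. Suppose that
$\B(z,\lambda_z\sqrt t)\subseteq Z$ and $\varepsilon\le c\,lt\mu/L$. If a possibly randomized
method uses at most $Q$ evaluations and returns an $\varepsilon$-solution with probability
at least $1/2$ for every $\Phi\in\mathcal F(Z,l)$, then
\[
Q+1\ge c\,N(z,c\lambda_zt^{3/2},t)^c .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Proposition \ref{exist}(b) provides a projected solution $x^*$, and
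$d(x^*,V_0)\le t_0$. If $a\in V_j$ and $\|x^*-a\|\le t_j$, then \eqref{Sholder} gives
$\|S(x^*)-w\|\le2r_j$. Hence $x^*\in G_a$, and by maximality some point of $V_{j+1}$ is
within $t_{j+1}$ of $x^*$. Thus $S(x^*)$ is an admissible output. Every admissible output
has accuracy $2lt_J\le\varepsilon$ on $\Phi(P_Cz)$.

To count evaluations, suppose that $G_a\ne\emptyset$. Fix $z'\in Z\cap\B(w,2r_j)$ with
$P_Cz'\in G_a$. Since $\diam G_a\le2t_j$, \eqref{in} gives
$G_a\subseteq C(z',16r_jt_j)=C(z',\lambda t_j^{3/2})$. Therefore
$|V_{j+1}|\le\mathcal N(t_j)|V_j|$, and the bound follows.

(b) Put $h=t/240$, $A=\lambda_z\sqrt{h/c_1}$ and $\eta=Ah/2$. Then $\ell=l$ and
$A\le\lambda_z\sqrt t/4\le\|\nu\|/(4L)$. All maps \eqref{hard} with these parameters belong
to $\mathcal F(Z,l)$. For a small universal $c$ we have $c\lambda_zt^{3/2}\le\eta$ and
$\varepsilon\le\mu A^2/(12\|\nu\|)$.

Let $X\subseteq C(z,\eta)$ be finite and $t/2$-separated with $\diam X\le2t$, and take $Y$
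from Proposition \ref{extract}. Put $n=5(Q+1)$. We claim that $|Y|\le n^2$. This gives
$(|X|/8)^\alpha\le51(Q+1)^2$, which proves (b) after decreasing $c$.

Suppose that $|Y|>n^2$. Fix $a_0\in Y$ and disjoint $n$-point sets $Y_1,\dots,Y_n$ in
$Y\setminus\{a_0\}$. Choose $a_j\in Y_j$ uniformly and independently, and let $\Phi$ be the
resulting map \eqref{hard}. For $x\in C$, fix a pair $W(x)=\{a,b\}\subseteq Y$ with
$d(\Pi x,[a,b])<4h$, independently of the path. Put $W(x)=\emptyset$ if there is no such
pair. By \eqref{sep}, every edge near $\Pi x$ has an endpoint in $W(x)$.

Fix the random choices of the method. We may assume that it makes exactly $Q$ queries, and we
regard the projection of its output as query number $Q+1$. Consider an auxiliary run in
which query $k$ is answered using only the truncated path $a_0,\dots,a_{3k}$. Continue it
arbitrarily if the answers become inconsistent. Its query $x_k$ depends only on
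$a_0,\dots,a_{3k-3}$. Call $x_k$ \emph{safe} if $W(x_k)$ contains no $a_j$ with $j>3k-3$. By
independence, $x_k$ is unsafe with probability at most $2/n$.

At a safe query, every near edge has index at most $3k-2$. Then either $g(\Pi x_k)=a_0$ for
both paths, or $\gamma$ is evaluated at the same parameter, at most $3k$, for both. So the
full and truncated paths give the same answer. With probability at least $3/5$, all $Q+1$
queries are safe. The real run then coincides with the auxiliary run, and $x_{Q+1}$ is not
terminal. By Proposition \ref{instance}(c) the method fails. Its average success probability
is thus at most $2/5$, a contradiction.
\end{proof}

\subsection{Examples}
\begin{example}
Let $\bar z\in C$. If $C$ is locally compact, its bounded closed subsets are compact and
$\Theta=0$. Otherwise $\chi(C\cap\B(\bar z,R))>0$ for some $R$. Shrinking this set towards
$\bar z$ gives $\chi(C(\bar z,\eta))\ge c'\sqrt\eta$ for some $c'>0$ and all small $\eta$.
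Hence $\Theta(\bar z)=\infty$. Stable solvability without local compactness is therefore
possible only when $\bar z\notin C$.
\end{example}

\begin{example}\label{balls}
Let $C$ be one of the following noncompact sets:
\begin{enumerate}
\item[(i)] the unit ball of $\ell_p$ in $\HH=\ell_2$, with $1\le p\le2$;
\item[(ii)] $\{x\in W_0^{1,p}(\Omega):\|\nabla x\|_p\le1\}$ in $\HH=L^2(\Omega)$, where
$\Omega\subset\R^d$ is nonempty, bounded and open, $d\ge3$ and $p=2d/(d+2)$.
\end{enumerate}
For every $\bar z\notin C$ the index is given by the table. Its last column shows, in the
setting of Theorem \ref{main}, for which $l$ there is a $\delta>0$ making all
$(l,\delta)$-perturbations solvable.
\begin{center}
\begin{tabular}{c|c|c|l}
\hline
$\ell_p$ ball & Sobolev ball & $\Theta(\bar z)$ & stable solvability\\ \hline
$p<3/2$ & $d\le5$ & $0$ & for every $l$\\
$p=3/2$ & $d=6$ & in $(0,\infty)$ & for small $l$, but not for large $l$\\
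$p>3/2$ & $d\ge7$ & $\infty$ & for no $l>0$\\ \hline
\end{tabular}
\end{center}
For $p\le3/2$, distance from $C$ can replace all smallness assumptions. If $\Phi$ satisfies
(A2) and (A4), has bounded range, and $b\ne0$, then $\Phi+\tau b$ admits a projected solution
for all large $\tau$.
\end{example}

\begin{example}\label{finite}
Let $\HH=\R^n$, let $C$ be the unit $\ell_p$ ball, and take $T=I$ and $Z=\B(2e_1,1/2)$.
Consider finding an $\varepsilon$-solution in the class $\mathcal F(Z,l)$.
\begin{enumerate}
\item[(i)] If $1\le p\le3/2$ and $l$ is below a universal constant, Algorithm 2 uses a
number of evaluations bounded independently of $n$, for each $\varepsilon>0$.
\item[(ii)] If $3/2<p\le2$, then for every $l\in(0,1]$ and every $m$ there is
$\varepsilon>0$ for which every method needs at least $n^m$ evaluations when $n$ is large.
For $p=2$ and small fixed $\varepsilon$, the number needed is exponential in $n$.
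\end{enumerate}
\end{example}

\section{Conclusions}
Near a bounded constraint set with $T\bar z\ne0$, the geometry of $C$ decides whether
Hausdorff--Lipschitz continuity with a small constant guarantees projected solutions. The
criterion is $\Theta(\bar z)<\infty$, and it holds for noncompact sets in non-self problems.
The same sets of approximate projections control the compactness of Douglas--Rachford orbits
and bound the number of evaluations needed.

Three questions remain open here. The critical Lipschitz constant is located only within a
universal multiple of $L/\mu$. The complexity bounds differ in their constants, and the upper
bound multiplies over all scales while the lower bound uses one scale at an interior point of
$Z$. Finally, convergence of Algorithm 1, as opposed to compactness, is proved only locally
and under the pointwise condition of Theorem \ref{DR}(c).

\section{Appendix}
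For $z\notin C$ put $u=z-P_Cz$ and $\Lambda(z)=\ip u{P_Cz}=\max_{x\in C}\ip ux$. The sets of
Examples \ref{balls} and \ref{finite} are bounded and symmetric and have dense span. So
$\Lambda$ is continuous and positive outside $C$. We write $|x|$ for the norm whose unit ball
is $C$, so that $\ip ux\le\Lambda(z)|x|$.

\paragraph{Computations for Example \ref{balls}.}
We use two properties, with constants $\sigma,\sigma'>0$.
\begin{enumerate}
\item[(E1)] If $x_n\in C$ has radius $s$ and weak limit $x$, then $|x|^p+\sigma s^p\le1$.
\item[(E2)] There are $b_n\wto0$ with $\|b_n\|=1$ such that
$\limsup|x+sb_n|^p\le|x|^p+\sigma's^p$ for all $x\in C$ and $s>0$.
\end{enumerate}
In $\ell_p$, (E2) holds for the unit vectors. For (E1), let $n\to\infty$ and then
$k\to\infty$ in
\[
1\ge\sum_{i\le k}|x_{n,i}|^p+\Big(\sum_{i>k}x_{n,i}^2\Big)^{p/2}.
\]

In the Sobolev case $p>1$, so $x_n\wto x$ in $W_0^{1,p}$ and $w_n=x_n-x\to0$ in $L^p$. Let
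$\Omega_n$ be the set where the absolute value of $w_n$ exceeds $1$. Its measure tends to
zero. The function $\tilde w_n=w_n-\max(-1,\min(w_n,1))$ satisfies
$\nabla\tilde w_n=1_{\Omega_n}\nabla w_n$ and $\|w_n-\tilde w_n\|_2^2\le\|w_n\|_p^p\to0$.
The Sobolev inequality for $\tilde w_n$ gives
$\liminf\|1_{\Omega_n}\nabla x_n\|_p^p\ge\sigma s^p$. Also
$1_{\Omega\setminus\Omega_n}\nabla x_n\wto\nabla x$ in $L^p$, and (E1) follows by weak lower
semicontinuity. For (E2), take $b_n=n^{d/2}b(n(\cdot-o))$ for large $n$, where $o\in\Omega$,
$b\in C_c^\infty(\R^d)$ and $\|b\|_2=1$. The supports shrink to a point and
$\|\nabla b_n\|_p$ is constant, which gives (E2).

Let a sequence in $C(z,\eta)$ have radius $s$ and weak limit $x$. By \eqref{lens} and (E1),
\[
\eta\ge2\Lambda(z)(1-|x|)\ge2\Lambda(z)(1-|x|^p)/p\ge2\Lambda(z)\sigma s^p/p .
\]
Therefore
\begin{equation}\label{upper}
\chi(C(z,\eta))^p\le\frac{p\eta}{2\sigma\Lambda(z)} .
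\end{equation}
Conversely, for small $s$ put $x=(1-2\sigma's^p)P_Cz$. By (E2), $x+sb_n\in C$ for large $n$.
Moreover,
\[
\|z-x-sb_n\|^2\to\|z-x\|^2+s^2=d(z,C)^2+O(s^p).
\]
So $\chi(C(z,\eta))\ge c_z\eta^{1/p}$ for some $c_z>0$ and all small $\eta$. Together with
\eqref{upper}, this proves the table.

For the last assertion, take $Z=\B(\tau b,R)$ with $\Phi(C)\subseteq\B(0,R)$. Then
$M=O(\tau)$, and $\inf_Z\Lambda\ge\tau\max_{x\in C}\ip bx-O(1)$. Since $C$ is bounded and
$2p\le3$, \eqref{upper} gives the first hypothesis of Proposition \ref{exist}(a) with
$\theta=O(\tau^{-2})$. Thus $8\theta Ml\to0$.

\paragraph{Computations for Example \ref{finite}.}
(i) On $Z$ we have $\Lambda\ge1/2$ and $\|u\|\le3/2$. Fix $z\in Z$ and $\tau>0$, and let
$I=\{i:|u_i|>\Lambda\tau^{p-1}/(2p)\}$. This set has at most $36p^2\tau^{2-2p}$ elements. For
$x\in C(z,\eta)$, let $s$ be the sum of $|x_i|^p$ over the indices $i\notin I$ with
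$|x_i|>\tau$. Treating these indices separately gives
\[
\ip ux\le\Lambda(1-s)^{1/p}+\frac{\Lambda s}{2p}\le\Lambda\Big(1-\frac s{2p}\Big).
\]
By \eqref{lens}, $s\le2p\eta$. The part of $x$ outside $I$ therefore has Euclidean norm at
most $(2p\eta)^{1/p}+\tau^{1-p/2}$.

Since $\diam C\le2$, we have $\mathcal N(t)=1$ for $t>4$. For $t\le4$ take
$\eta=\lambda t^{3/2}\le2\lambda t^p$ and $\tau^{1-p/2}=t/16$. If $l$ is so small that
$6\lambda\le1/64$, the part outside $I$ has norm at most $t/8$. A set counted by
$N(z,\eta,t)$ then projects onto a $t/4$-separated subset of a ball of radius $2t$ in
$\R^I$. Comparing volumes gives $N(z,\eta,t)\le17^{\#I}$, a bound uniform in $z$ and $n$.
Theorem \ref{complexity}(a) applies.

(ii) Take $z=2e_1$ and an even integer $k$. For a $k$-element set
$F\subseteq\{2,\dots,n\}$ put
\[
x_F=(1-\tau)e_1+\frac t{\sqrt k}\sum_{i\in F}e_i,\qquad\tau=t^pk^{1-p/2}.
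\]
Since $p>3/2$, we can fix a small $t$, independent of $n$, for which $x_F\in C$ and
\[
\|z-x_F\|^2-1\le3\tau+t^2\le c\lambda_zt^{3/2}.
\]
Each $F$ shares at least $k/2$ elements with at most $2^kn^{k/2}$ of these sets. For large
$n$, a greedy choice therefore gives at least $c_kn^{k/2}$ sets whose pairwise intersections
have fewer than $k/2$ elements, with $c_k>0$. The corresponding points have mutual distances
in $[t,2t]$. Apply Theorem \ref{complexity}(b) with $ck/2>m$.

For $p=2$, use instead the points $(1-t^2)e_1+tv$, where $v$ ranges over an exponentially
large $1/2$-separated set of unit vectors orthogonal to $e_1$.

\end{document}
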